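# Private Learning of Deep Generators in Total Variation by Resampling with Common Random Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Generator networks are a standard way to describe probability distributions, and they are often fitted to sensitive data. Their output distributions can be singular and their weights unbounded, so the usual covering arguments of private estimation do not apply. In this paper we prove that a ReLU generator with $W$ arbitrary real parameters, $L$ layers and latent dimension $k$ can be learned to total variation error $\alpha$ under $(\varepsilon,\delta)$-differential privacy from
$$\tilde O\Big(\frac{WLk}{\alpha^2}+\frac{WLk\log(1/\delta)}{\alpha\varepsilon}\Big)$$
observations. For $\varepsilon\ge\alpha$ this is optimal up to logarithmic factors. The main tool is a resampling mechanism which turns an accurate non-private estimator into a private synthetic sample, while increasing the sample size only by a logarithmic factor times $1/\varepsilon$. The same mechanism learns mixtures of $K$ arbitrary Gaussians in $\mathbb R^d$ with the nearly optimal dependence $Kd^2$. Finally, we show that every class of distributions which is learnable in total variation to arbitrary accuracy is also privately learnable.

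## 1 Introduction

Estimating a distribution from a sample is a central task of unsupervised learning [1]. In modern applications the distribution is usually represented by a generator, a neural network which transforms a random latent vector into an observation. When the observations are personal records, the fitted generator should not reveal any one of them, and differential privacy [2] is the standard formulation of this requirement. We ask how many observations are needed to learn a deep generator privately in total variation.

Even without privacy, the guarantees known to us concern restricted networks. One-layer ReLU generators are studied in [3]. One-layer conditional generators are learned in [4], where deeper networks require access to the internal activations. The results of [5] assume invertibility or injectivity. Statistical query lower bounds hold already for one hidden layer [6], hence we consider sample complexity only.

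Private distribution learning typically starts from a finite cover of the class and selects one of its elements [7]. Unbounded classes can be treated if their covers are locally small [7, 8], or if the volumes of parameter neighborhoods can be compared [9]. These conditions fail when a small part of the mass can move to infinitely many mutually singular positions, as it can for generators and for mixtures. For mixtures of $K$ Gaussians in $\mathbb R^d$, the first polynomial bound was of order $K^2d^4$ [10]. The best bound we know is of order $Kd^2+K^{1.5}d^{1.75}+K^2d$ [11], whereas order $Kd^2$ is necessary and sufficient without privacy, up to logarithmic factors [12].

For general classes, Ashtiani conjectured that learnability in total variation implies private learnability, see [13]. The counterexample of [13] refutes the version in which the class is only required to be learnable to one fixed accuracy. Generic reductions from stability to privacy are available through correlated sampling [14, 15], but they require independent runs to agree on their entire output, which can be much more expensive than privacy itself.

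In this paper we prove that ReLU generators of any depth can be learned privately, with no conditions on the weights, from a sample which is nearly optimal even among non-private methods when $\varepsilon\ge\alpha$. To our knowledge no private total variation guarantee was available for this class. The same argument closes the polynomial gap for Gaussian mixtures, and it proves Ashtiani's conjecture for classes which are learnable to every accuracy.

Our method runs a non-private estimator on blocks of the data, as in subsample-and-aggregate [16], and resamples all the estimates from one shared set of random numbers. We call this set the stem sample, a term used by Tamás and Csáji [17] for the random numbers shared by all candidate regression functions in their rank tests. Our stem is a Poisson process, as in [18]. Shared randomness was used for the private aggregation of distributions in [19]. The main new step is an aggregation rule whose Euclidean sensitivity does not grow with the number of resampled points, so that a whole synthetic sample can be released at once. As with public data [20], this sample yields a short list of candidates, from which we select privately.

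## 2 Private Distribution Learning

Let $\mathbb Y$ be a standard Borel space and $[n]\doteq\{1,\dots,n\}$. For distributions $P,Q$ with densities $p,q$ with respect to a common measure, let
$$\mathrm{TV}(P,Q)\doteq\int(p-q)_+,\qquad h^2(P,Q)\doteq\int(\sqrt p-\sqrt q)^2\le 2\,\mathrm{TV}(P,Q).$$
We write $PF$ for $\int F\,\mathrm dP$. Our model classes need not have a common dominating measure.

Two datasets in $\mathbb Y^n$ are neighbors if they differ in one record. A randomized map $\mathcal M$ is $(\varepsilon,\delta)$-private if
$$\mathbb P(\mathcal M(\mathcal D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(\mathcal D')\in E)+\delta$$
for all neighbors $\mathcal D,\mathcal D'$ and all events $E$. Privacy must hold for every dataset, while accuracy is studied under the following assumption.

**A1.** *The records of $\mathcal D=(Y_1,\dots,Y_n)$ are i.i.d. from an unknown distribution $P^*$.*

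For a class $\mathcal P$ let $\mathrm{opt}\doteq\inf_{P\in\mathcal P}\mathrm{TV}(P^*,P)$. Unless stated otherwise, $\varepsilon\in(0,1]$ and $\alpha,\beta,\delta\in(0,1/2]$. The letter $C$ denotes universal constants, and $\tilde O$ hides logarithmic factors. As usual, estimators, suprema and approximate minimizers are taken to be measurable.

## 3 Resampling for Privacy

In this section we construct the private sampler. It uses an arbitrary estimator $\mathcal A$ which maps $b$ records to a distribution. The accuracy of the sampler, but not its privacy, depends on the following condition.

**A2** (exponential moment). *For known numbers $m\ge1$ and $\Lambda\in[1,b]$, there is a distribution $P$ with*
$$\mathbb E\exp\big(12m\,h^2(\mathcal A(Y_1,\dots,Y_b),P)\big)\le e^{\Lambda}.$$

In our main application $m$ is proportional to $b$, and $\Lambda$ is proportional to the dimension of the model, up to logarithms.

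Let $\mu$ be a finite measure on $\mathbb Y$. A *stem sample* is a Poisson process on $\mathbb Y\times(0,\infty)$ whose intensity is the product of $\mu$ and the Lebesgue measure. Let $\psi$ equal $1$ on $[0,1]$, vanish on $[2,\infty]$ and be linear in between. A distribution $Q$ with $\mu$-density $q$ gives each stem point $(y,t)$ the vote
$$v_Q(y,t)\doteq\psi\Big(\frac{t}{m\,q(y)}\Big).$$
The locations of the points with vote $1$ form a Poisson sample with intensity $mQ$. Those with a positive vote form one with intensity $2mQ$. Let $\bar v_Q\doteq v_Q$ if at most $8m$ votes are positive, and $\bar v_Q\doteq0$ otherwise. Since the stem is shared, close distributions have close vote vectors in the Euclidean norm.

**Lemma 3.1.** *For all $P,Q\ll\mu$ we have $\mathbb E\exp(\|\bar v_Q-v_P\|^2/2)\le2\exp(12m\,h^2(P,Q))$.*

A plain average of the votes of the blocks is too sensitive, because one record can change many votes in each block that contains it. We use the following average instead. Fix $R>0$ and a positive integer $s<n/3$. Suppose that for each $T\subseteq[n]$ of size $n-3s$ we have a finite dimensional vector $c_T$ which depends only on the records in $T$. For a standard Gaussian vector $g$ and $j=0,\dots,3s$ let
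$$M_j(g)\doteq\min_{\substack{B\subseteq[n]\\|B|=n-j}}\ \max_{\substack{T\subseteq B\\|T|=n-3s}}\langle g,c_T\rangle,\qquad \Phi\doteq\frac1{s+1}\sum_{j=s}^{2s}\mathbb E_g\big[g\,M_j(g)\big].\tag{1}$$
Let $j^*$ be the least $j\in\{0,\dots,s-1\}$ with $\|M_j-M_{3s-j}\|_{L_2(g)}\le R$, and let $j^*\doteq s$ if there is none.

**Lemma 3.2.** *The vector $\Phi$ lies in the convex hull of $\{c_T\}$. For neighboring datasets, $|j^*(\mathcal D)-j^*(\mathcal D')|\le1$. If in addition $j^*(\mathcal D)<s$, then $\|\Phi(\mathcal D)-\Phi(\mathcal D')\|\le R/s$.*

The quantities $M_j$ come from private mechanisms for scalar functions [21, 22]. Recovering a vector from Gaussian projections is a device from the theory of Lipschitz extensions into Hilbert space [23, 24]. The algorithm below combines them with propose-test-release [25] and the Gaussian sparse histogram [26].

**Algorithm 1 (Private Resampling)**

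*Inputs:* dataset $\mathcal D$, estimator $\mathcal A$, numbers $m,\Lambda,\varepsilon,\delta$.

1. Set $\ell\doteq\log(64m/\delta)$, $s\doteq\lceil96\Lambda\ell/\varepsilon\rceil$ and $R\doteq12\Lambda$.
2. For each $J\subseteq[n]$ of size $b$ compute $Q_J\doteq\mathcal A((Y_i)_{i\in J})$. Draw a stem sample for $\mu\doteq\sum_JQ_J$.
3. Let $c_T$ be the average of $\bar v_{Q_J}$ over $J\subseteq T$. Compute $\Phi$ and $j^*$.
4. Add Laplace noise of scale $1/\varepsilon$ to $j^*$. If the result exceeds $s/2$, return the empty set.
5. For each stem point with $\Phi(y,t)>1/4$, add independent $\mathcal N(0,1/(32\ell))$ noise to $\Phi(y,t)$. Return the multiset $\mathcal S$ of locations $y$ for which the result exceeds $1/2$.

**Theorem 3.3.** *Let $\varepsilon\le1/2$, $m\ge1$, $\Lambda\in[1,b]$ and $n\ge600\,b\,\ell/\varepsilon$. Then Algorithm 1 is $(2\varepsilon,4\delta)$-private and $|\mathcal S|\le32m$. Under A1 and A2 it can be coupled with Poisson samples $\mathcal G_1\subseteq\mathcal G_2$ of intensities $mP$ and $2mP$ such that, with probability at least $1-2e^{-\Lambda}-2\delta$,*
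$$|\mathcal G_1\setminus\mathcal S|+|\mathcal S\setminus\mathcal G_2|\le96\Lambda.\tag{2}$$

The proofs are in Appendices A and B. Up to the logarithm of $m$, the required sample size is what subsample-and-aggregate spends to release a single stable value. Algorithm 1 releases order $m$ points, and it needs no bound on the location or the scale of $P$.

## 4 List-Based Constructions

We now turn the released sample into an estimate. The sample is used only to find a finite list of candidates, and the final choice is made on fresh data.

### 4.1 Ratio Dimension

We measure the complexity of a class by its likelihood ratios, which remain meaningful for mutually singular distributions.

**Definition 4.1** (ratio dimension). A class $\mathcal P$ has ratio dimension at most $V\ge1$ if there are versions $f_{P,Q}=-f_{Q,P}:\mathbb Y\to[-1,1]$ of $\mathrm d(P-Q)/\mathrm d(P+Q)$ with the following property. For any $N\ge2$ points, the set $\{f_{P,Q}:P,Q\in\mathcal P\}$ can be split into at most $N^V$ parts such that functions in the same part differ by at most $1/N$ at each of the points.

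**A3** (finite ratio dimension). *The class $\mathcal P$ has ratio dimension at most $V$.*

### 4.2 Anchors and Local Lists

Let $r_{P,Q}\doteq(1+f_{P,Q})/2$, which is a version of $p/(p+q)$. For an accuracy level $a\in(0,1/2]$, the function
$$\chi_{Q,Q'}\doteq(1-r_{Q',Q}/a)_+$$
marks the points which are much more likely under $Q$ than under $Q'$. An *anchor* is a distribution $Q_0\in\mathcal P$ which minimizes
$$\sup_{Q\in\mathcal P}\ \sum_{y\in\mathcal S}\chi_{Q,Q_0}(y)\tag{3}$$
up to an additive error of $1$. Its *local list* is a maximal subset of $\mathcal P$ whose distinct members satisfy $Q_0|r_{Q,Q_0}-r_{Q',Q_0}|>a^3$. Private selection from such lists gives the following result, proved in Appendix C.

**Theorem 4.2.** *Assume A1 and A3, and let $\Gamma\doteq V\log(2V/\alpha)+\log(1/\beta)$. If*
$$n\ge C\Big(\frac{\Gamma}{\alpha^2}+\frac{\Gamma}{\alpha\varepsilon}\log\frac{\Gamma}{\alpha\beta\delta}\Big),\tag{4}$$
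*then there is an $(\varepsilon,\delta)$-private estimator $\hat P\in\mathcal P$ such that $\mathrm{TV}(P^*,\hat P)\le C\,\mathrm{opt}+\alpha$ with probability at least $1-\beta$.*

### 4.3 Deep ReLU Generators

Consider a network $g_\theta:\mathbb R^k\to\mathbb R^d$ with $H$ units in $L$ layers. Each unit applies the identity or the ReLU to an affine function of the latent vector and the units of earlier layers. Each weight and bias is either a fixed number or a coordinate of $\theta\in\mathbb R^W$, so skip connections and shared weights are allowed. Let $P_\theta$ be the law of $g_\theta(U)$.

**A4** (latent distribution). *The law of $U$ is known. Its coordinates are independent, with unimodal densities bounded by $1$ and second moments at most $1$.*

Standard Gaussian vectors and uniform vectors on $[0,1]^k$ satisfy A4.

**Theorem 4.3.** *Assume A1 and A4, and let $\mathrm{opt}\doteq\inf_\theta\mathrm{TV}(P^*,P_\theta)$. If (4) holds with $V=C\,WLk\log(2WHk/\alpha)$, then there is an $(\varepsilon,\delta)$-private estimator $\hat\theta\in\mathbb R^W$ such that, with probability at least $1-\beta$,*
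$$\mathrm{TV}(P^*,P_{\hat\theta})\le C\,\mathrm{opt}+\alpha.$$

The theorem assumes no norm bound, invertibility or output noise. The law $P_\theta$ may combine atoms with pieces of several dimensions. The proof is in Appendix D. The next result, proved in Appendix E, shows that the factor $WLk$ is needed.

**Theorem 4.4.** *There is a universal $c>0$ with the following property. Consider fully connected ReLU networks with $U$ uniform on $[0,1]^k$, a scalar output, $L\ge1/c$ layers and hidden width $w\ge k/c$. For $\alpha\le c$, every estimator, private or not, which has total variation error at most $\alpha$ with probability $2/3$ for all $P_\theta$ needs $n\ge c\,WLk/\alpha^2$.*

Thus, for $\varepsilon\ge\alpha$, the sample complexity of private learning is $WLk/\alpha^2$ up to logarithmic factors, which include $\log(1/\delta)$.

### 4.4 Example: Gaussian Mixtures

**Corollary 4.5.** *Mixtures of $K$ Gaussians in $\mathbb R^d$, with arbitrary means and positive definite covariances, have ratio dimension $O(Kd^2\log(2Kd))$. Hence they can be learned privately to error $C\,\mathrm{opt}+\alpha$, with probability $9/10$, from*
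$$\tilde O\Big(\frac{Kd^2}{\alpha^2}+\frac{Kd^2\log(1/\delta)}{\alpha\varepsilon}\Big)$$
*observations.*

This removes the terms of order $K^{1.5}d^{1.75}$ and $K^2d$ from the bound of [11]. The dependence on $K$ and $d$ matches the non-private lower bound [12] up to logarithmic factors.

## 5 Arbitrary Learnable Classes

Algorithm 1 treats $\mathcal A$ as a black box, so it also applies when no complexity bound is available. We call $\mathcal P$ *learnable* if for every $\alpha>0$ some estimator using a finite number $n(\alpha)\ge1$ of records has total variation error at most $\alpha$, with probability at least $9/10$, for all $P^*\in\mathcal P$.

**Theorem 5.1.** *Let $\mathcal P$ be learnable, $n_1\doteq n(\alpha)$ and $n_2\doteq n(1/(36000\,n_1))$. There is an $(\varepsilon,\delta)$-private estimator which, for all $P^*\in\mathcal P$, has error at most $4\alpha$ with probability at least $9/10$, and uses at most*
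$$C\,\frac{n_1n_2}{\varepsilon}\log\frac{2n_1}{\delta}+C\,n_1\log(2n_1)\Big(\frac1{\alpha^2}+\frac1{\alpha\varepsilon}\Big)$$
*records.*

The proof is in Appendix F. It calls the non-private learner at a much finer accuracy than $\alpha$, which is why it does not contradict the fixed-accuracy separation of [13].

## 6 Discussion

We studied private learning in total variation for classes which have neither a finite cover nor a dominating measure. We resampled many non-private estimates from a common stem and aggregated their votes stably, which gave a private synthetic sample at a logarithmic overhead. From this we derived nearly optimal bounds for deep ReLU generators and Gaussian mixtures, and the private learnability of all learnable classes.

The estimators are not computationally efficient, and we did not optimize the constant in front of $\mathrm{opt}$. Our lower bound for generators does not use privacy, so it does not show that the second term of (4) is necessary when $\varepsilon$ is much smaller than $\alpha$. The exact dependence on $\log(1/\delta)$ also remains open.

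## Appendix A: Proofs of Lemma 3.1 and Lemma 3.2

*Proof of Lemma 3.1.* For $x>z\ge0$, the function $t\mapsto\psi(t/x)-\psi(t/z)$ is nonnegative, has integral $3(x-z)/2$ and is at most $2(x-z)/x$. The last claim follows from the Lipschitz property when $t\le2z$, and from $\psi(t/x)\le(2-t/x)_+$ when $t>2z$. The integral of its square is therefore at most
$$3(x-z)^2/x\le12(\sqrt x-\sqrt z)^2.$$
The exponential formula for Poisson processes and the inequality $e^{u/2}-1\le u$ on $[0,1]$ give
$$\mathbb E\,e^{\|v_Q-v_P\|^2/2}\le\exp\Big(\iint(v_Q-v_P)^2\,\mathrm dt\,\mathrm d\mu\Big)\le e^{12mh^2(P,Q)}.$$
Let $N_P$ and $N_Q$ be the numbers of positive votes. Both are Poisson with mean $2m$. If $N_Q>8m$, then $\|\bar v_Q-v_P\|^2\le N_P$. By the Cauchy–Schwarz inequality, this event contributes at most
$$e^{-4m}\,\mathbb E\,e^{(N_P+N_Q)/2}\le e^{-4m+2m(e-1)}\le1.\qquad\square$$

*Proof of Lemma 3.2.* Each $M_j$ is Lipschitz, and outside finitely many hyperplanes its gradient is one of the vectors $c_T$. Gaussian integration by parts gives $\mathbb E[gM_j(g)]=\mathbb E\nabla M_j(g)$, which proves the first claim.

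Clearly $M_j$ is nonincreasing in $j$. Let $\mathcal D'$ differ from $\mathcal D$ in record $i$, and mark its quantities by primes. Take a set $B$ attaining the minimum in $M'_j(g)$. Remove $i$ from it, or any element if $i\notin B$. The inner maximum does not increase, and the two datasets agree on the remaining set. Hence $M_{j+1}\le M'_j$, and by symmetry $M'_{j+1}\le M_j$. For $j<s$ we obtain
$$0\le M'_{j+1}-M'_{3s-j-1}\le M_j-M_{3s-j}.$$
So $j^*(\mathcal D')\le j^*(\mathcal D)+1$, and the second claim follows by symmetry.

Let $F\doteq(s+1)^{-1}\sum_{j=s}^{2s}M_j$. Summing $M_{j+1}\le M'_j\le M_{j-1}$ and telescoping gives
$$|F-F'|\le\frac{M_{s-1}-M_{2s+1}}{s+1}.$$
If $j^*(\mathcal D)<s$, then the $L_2$ norm of the right side is at most $R/s$. For every unit vector $u$, the Cauchy–Schwarz inequality now yields $\langle u,\Phi-\Phi'\rangle=\mathbb E[\langle u,g\rangle(F-F')]\le R/s$. $\square$

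## Appendix B: Proof of Theorem 3.3

We first show that the data-dependent choice of $\mu$ is immaterial. Then we prove privacy and accuracy.

**The reference measure.** The algorithm uses only the finitely many stem points which receive a positive vote, and only through $y$ and the ratios $t/q_J(y)$. Coordinates on which all $c_T$ vanish have no effect in (1). Suppose that $\mu\ll\mu'$ with density $\rho$. On $\{\rho>0\}$, the map $(y,t)\mapsto(y,t/\rho(y))$ transforms a stem for $\mu'$ into a stem for $\mu$ and preserves these ratios. Points with $\rho(y)=0$ receive no vote. Thus the law of the output is the same for every finite measure dominating all $Q_J$.

**Privacy.** Fix neighbors $\mathcal D,\mathcal D'$. Use one measure dominating the estimates of both datasets, with the same densities for blocks which avoid the changed record, and condition on the stem. Then Lemma 3.2 applies.

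Every $\bar v_{Q_J}$ is nonnegative with sum at most $8m$, hence so is $\Phi$. Therefore $u\doteq(\Phi-1/4)_+$ has at most $32m$ nonzero coordinates, which bounds $|\mathcal S|$.

If $j^*(\mathcal D)=j^*(\mathcal D')=s$, then both outputs are empty with probability at least $1-e^{-\varepsilon s/2}\ge1-\delta$, which gives the privacy inequality. Otherwise
$$\|u-u'\|\le R/s\le\varepsilon/(8\ell).$$
Consider an ideal version of Step 5 which adds noise to $u$ on the union of the supports of $u$ and $u'$, and releases the points where the result exceeds $1/4$. Since
$$\frac1{\sqrt{32\ell}}=\frac{\sqrt{2\ell}}{\varepsilon}\cdot\frac{\varepsilon}{8\ell},$$
Theorem G.1 shows that it satisfies the $(\varepsilon,\delta)$ inequality for this pair of datasets.

A noise variable exceeds $1/4$ in absolute value with probability at most $2e^{-\ell}=\delta/(32m)$. So on either dataset the real and ideal versions differ with probability at most $\delta$. The real Step 5 therefore satisfies the privacy inequality with parameters $\varepsilon$ and $(2+e^\varepsilon)\delta\le4\delta$. Step 4 is $(\varepsilon,0)$-private. Composing the two steps and averaging over the stem proves the claim.

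**Accuracy.** We use the reference measure $P+\sum_JQ_J$. Let $\mathcal G_1$ and $\mathcal G_2$ be the locations of the stem points with $v_P=1$ and $v_P>0$, respectively. Put $x_J\doteq\bar v_{Q_J}-v_P$. By Lemma 3.1, applied conditionally on the data, together with A2 and Markov's inequality,
$$\operatorname*{avg}_{J\subseteq[n]}e^{\|x_J\|^2/2}\le e^{2\Lambda}\tag{5}$$
with probability at least $1-2e^{-\Lambda}$. Assume that (5) holds.

We have $s\le97\Lambda\ell/\varepsilon$ and $\Lambda\le b$, so $n\ge b+3s+3sb/\Lambda$. It follows that
$$\binom nb\Big/\binom{n-3s}b\le\exp\Big(\frac{3sb}{n-3s-b}\Big)\le e^\Lambda.$$
Hence, simultaneously for all $T$, the average of a nonnegative quantity over $J\subseteq T$ is at most $e^\Lambda$ times its average over $J\subseteq[n]$. By Jensen's inequality, $\exp(\|c_T-v_P\|^2/2)\le e^{3\Lambda}$ for all $T$. Lemma 3.2 then gives
$$\|\Phi-v_P\|^2\le6\Lambda.\tag{6}$$
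Similarly, $X\doteq\max_T|\langle g,c_T-v_P\rangle|$ satisfies
$$\mathbb E_g\,e^X\le e^\Lambda\operatorname*{avg}_{J\subseteq[n]}\mathbb E_g\,e^{|\langle g,x_J\rangle|}\le2e^{3\Lambda}.$$
Thus $\mathbb P_g(X>3\Lambda+\log2+t)\le e^{-t}$, and $\|X\|_{L_2}\le3\Lambda+\log2+\sqrt2\le6\Lambda$. Since $M_0$ and $M_{3s}$ are the maximum and the minimum of $\langle g,c_T\rangle$, we get $\|M_0-M_{3s}\|_{L_2}\le R$. That is, $j^*=0$.

Except with probability $2\delta$, the algorithm passes Step 4 and all Gaussian noise variables are at most $1/4$ in absolute value. In that case every unreleased point with $v_P=1$, and every released point with $v_P=0$, has $|\Phi-v_P|\ge1/4$. By (6) there are at most $96\Lambda$ such points. $\square$

## Appendix C: Proof of Theorem 4.2

The proof uses three lemmas, all under A3. The first is a standard offset symmetrization bound. The second analyzes a $\rho$-estimator [27] with the test function of [28]. The third is Dudley's extraction argument [29].

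**Lemma C.1.** *Let $\varphi:[-1,1]\to[-1,1]$ be $\lambda$-Lipschitz, $\lambda\ge1$, and let $S_n$ be the empirical measure of $n$ independent observations from any distribution $S$. Fix $c\in(0,1]$ and $t>0$, and put $\kappa\doteq V\log(3\lambda n)+4+t$. With probability at least $1-e^{-t}$, all $F=\varphi\circ f_{P,Q}$ satisfy*
$$|S_nF-SF|\le c\,(S_nF^2+SF^2)+\frac{\kappa}{cn}.$$
*In particular, if $\varphi\ge0$, then the choice $c=1/3$ gives*
$$S_nF\le2SF+\frac{5\kappa}n,\qquad SF\le2S_nF+\frac{5\kappa}n.\tag{7}$$

*Proof.* Let $Z\doteq n\sup_F\,[S_nF-SF-c(S_nF^2+SF^2)]$. Jensen's inequality, with a ghost sample $(Y_i')$ and random signs $(\sigma_i)$, gives
$$\mathbb E\,e^{cZ}\le\mathbb E\sup_F\exp\sum_i\Big[c\sigma_i\big(F(Y_i)-F(Y_i')\big)-c^2\big(F(Y_i)^2+F(Y_i')^2\big)\Big].$$
Apply Definition 4.1 with $N=\lceil2\lambda n\rceil$, repeating points if needed. Replacing $F$ by a representative of its part changes each value by at most $1/(2n)$, and the exponent by at most $3$. For a fixed $F$ the expectation over the signs is at most $1$, since $\cosh(c(x-z))\le e^{c^2(x^2+z^2)}$. Hence $\mathbb E\,e^{cZ}\le e^3(3\lambda n)^V$. Apply Markov's inequality, and repeat the argument for $-F$. For (7), use $F^2\le F$. $\square$

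**Lemma C.2.** *There is a universal $C_0\ge1$ and, for each $b$, an estimator $\mathcal A$ on $b$ records such that, for all $P\in\mathcal P$ and $t>0$, with probability at least $1-e^{-t}$,*
$$h^2(\mathcal A,P)\le C_0\Big(h^2(P^*,P)+\frac{V\log(2b)+t}b\Big).$$

*Proof.* Let $S_b$ be the empirical measure, and let $\mathcal A$ minimize $\Upsilon(Q)\doteq\sup_{Q'\in\mathcal P}S_bf_{Q',Q}$ over $\mathcal P$ up to $1/b$. For $Q\in\mathcal P$ write
$$f\doteq f_{P,Q},\qquad\Delta_Q\doteq(P+Q)f^2\ge h^2(P,Q),\qquad h_0\doteq h(P^*,P).$$
Since $(P+Q)f=0$ and $(P-Q)f=\Delta_Q$, we have $Pf=\Delta_Q/2$. The triangle and Cauchy–Schwarz inequalities give
$$\sqrt{P^*f^2}\le\sqrt{\Delta_Q}+h_0,\qquad|P^*f-Pf|\le h_0\big(2\sqrt{\Delta_Q}+h_0\big)\le\Delta_Q/8+9h_0^2.$$
Apply Lemma C.1 to $f$ with $c=1/24$, and (7) to $f^2$. With $\kappa\doteq V\log(6b)+5+t$, we obtain with probability at least $1-e^{-t}$ that, for all $Q$,
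$$|S_bf-P^*f|\le P^*f^2/8+25\kappa/b.$$
Consequently $S_bf_{P,Q}\ge\Delta_Q/8-E$, where $E\doteq10h_0^2+25\kappa/b$. This implies $\Upsilon(P)\le E$ and $\Upsilon(\mathcal A)\ge\Delta_{\mathcal A}/8-E$. Therefore $\Delta_{\mathcal A}\le16E+8/b$. $\square$

**Lemma C.3.** *Every local list $\mathcal L$ satisfies $\log|\mathcal L|\le CV\log(2V/a)$. For every $P\in\mathcal P$, it has a member $Q$ with $\mathrm{TV}(P,Q)\le2P\chi_{P,Q_0}+4a$.*

*Proof.* Put $\gamma\doteq a^3$ and $r_Q\doteq r_{Q,Q_0}$. Take $K\ge2$ separated distributions. For each pair, $|r_Q-r_{Q'}|>\gamma/2$ has $Q_0$-probability at least $\gamma/2$. By the union bound, some $N=\lceil4\log K/\gamma\rceil$ points witness such a difference for all pairs. The corresponding functions lie in different parts in Definition 4.1. So $K\le N^V$, which gives the size bound.

By maximality, some $Q\in\mathcal L$ has $Q_0|r_P-r_Q|\le\gamma$. Let $B\doteq\{1-r_P>a/2\}$. Outside $B$ we have $\chi_{P,Q_0}\ge1/2$. On $B$ we have $p/q_0=r_P/(1-r_P)$, and similarly for $q$, so
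$$(p-q)_+\le4a^{-2}\,|r_P-r_Q|\,q_0.$$
Thus $\mathrm{TV}(P,Q)\le P(B^c)+4\gamma/a^2\le2P\chi_{P,Q_0}+4a$. $\square$

*Proof of Theorem 4.2.* For each level $a=2^i\alpha\le1/2$, $i\ge0$, set
$$b\doteq\lceil C_1\Gamma/a\rceil,\qquad m\doteq b/(24C_0),\qquad\Lambda\doteq2ab.$$
For a large enough universal $C_1$ we have $m\ge8\log(20/\beta)$ and
$$V\log(2b/a)+4+\log(10/\beta)\le ab.\tag{8}$$
On a separate part of the data for each level, run Algorithm 1 with the estimator of Lemma C.2 and privacy parameters $\varepsilon/2$ and $\min(\delta/4,\beta/10)$. Form the anchor and its local list. Finally, apply Theorem G.2 to the union of the lists, using the remaining data.

Each record is used by only one private step, so the procedure is $(\varepsilon,\delta)$-private. The block sizes decrease geometrically with the level. Together with Lemma C.3, this shows that (4) provides enough records.

We may assume $\mathrm{opt}<1/4$. Choose a level with $\mathrm{opt}<a\le\max(\alpha,2\,\mathrm{opt})$, and $P\in\mathcal P$ with $\mathrm{TV}(P^*,P)\le a$. Integrating the tail bound of Lemma C.2 gives
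$$\mathbb E\,e^{12mh^2(\mathcal A,P)}\le2\exp\big(ab+V\log(2b)/2\big)\le e^\Lambda,$$
so A2 holds.

With probability at least $1-7\beta/10$ the following all hold: the bound (2), the Poisson bounds $|\mathcal G_1|\ge m/2$ and $|\mathcal G_2|\le4m$, and (7) for the functions $\chi_{Q,Q'}$ on both samples, with $\kappa\le ab$. Here we used (8), the Lipschitz constant $\lambda=1/(2a)$, and the fact that each sample is i.i.d. from $P$ given its size.

For every $Q$, the function $\chi_{Q,P}$ vanishes unless $p<a(p+q)$, so $P\chi_{Q,P}\le2a$. By (2) and (7) on $\mathcal G_2$, the value of (3) at $Q_0=P$ is at most
$$96\Lambda+16am+5ab\le Cab.$$
The value at the anchor is at most one more. Taking $Q=P$ in (3) and using (2) again, we get $\sum_{y\in\mathcal G_1}\chi_{P,Q_0}(y)\le Cab$. Now (7) on $\mathcal G_1$ gives $P\chi_{P,Q_0}\le Ca$.

By Lemma C.3 the list contains a distribution within $Ca$ of $P^*$. Theorem G.2, with failure probability $\beta/10$, yields error at most $C(\mathrm{opt}+\alpha)$. Rescaling $\alpha$ completes the proof. $\square$

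## Appendix D: Proofs of Theorem 4.3 and Corollary 4.5

We first bound the ratio dimension of mixtures whose components share their parameters. The number of components enters only through its logarithm. Then we approximate generators by such mixtures.

Let $\mathcal H^r$ be the $r$-dimensional Hausdorff measure on $\mathbb R^d$. Suppose that each distribution in a class is represented as
$$P=\sum_{r=0}^kp_r\,\mathcal H^r,\qquad p_r=\sum_{j=1}^Ma_{r,j},\tag{9}$$
with finite, nonnegative Borel functions $a_{r,j}$, which we call terms. A *comparison* is a statement $a(y)>\lambda a'(y)$ about a pair $(P,Q)$. Here $y$ and $\lambda\ge0$ are fixed, and $a,a'$ are specified terms of $P$ or $Q$ with the same $r$.

**Lemma D.1.** *Suppose that any $s$ comparisons have at most $Gs^v$ joint truth patterns as $(P,Q)$ varies. Then the ratio dimension is at most $\log_2G+v\log_2(48(k+1)M^3)$.*

*Proof.* Define $f_{P,Q}(y)\doteq(p_r(y)-q_r(y))/(p_r(y)+q_r(y))$ for the least $r$ at which the denominator is positive, and zero if there is none. The set $\{p_r+q_r>0\}$ is $\sigma$-finite for $\mathcal H^r$, hence null for Hausdorff measures of higher dimension. So $f_{P,Q}$ is a version of $\mathrm d(P-Q)/\mathrm d(P+Q)$.

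Given $N$ points, let $T\doteq2MN$. Make all comparisons at these points with $\lambda\in\{0,1/T,\dots,1\}$. There are at most $12(k+1)M^3N^2$ of them. At each point their truth pattern determines the relevant $r$, a largest term $a^*$ among the $2M$ terms, and each ratio $a/a^*$ up to $1/T$. It therefore determines $p_r/a^*$ and $q_r/a^*$ up to $M/T$.

On $\{x,z\ge0,\ x+z\ge1\}$ the gradient of $(x-z)/(x+z)$ has $\ell_1$ norm at most $2$. Hence the pattern determines $f_{P,Q}$ up to $1/N$. The claim follows by counting the patterns and using $N\ge2$. $\square$

*Proof of Corollary 4.5.* By splitting a component if necessary, we may assume that all mixing weights are positive. Only $r=d$ occurs in (9), and each term is the exponential of a quadratic polynomial in $y$. A comparison is either trivial or an affine inequality in the $v=K(d+1)(d+2)$ coefficients of the pair. By Theorem G.3, Lemma D.1 applies with $G=(8e)^v$ and $M=K$. Now use Theorem 4.2. $\square$

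**Lemma D.2.** *Under A4, for every $\eta\in(0,1/2]$ there is a class $\{\tilde P_\theta\}$ of ratio dimension at most $C\,WLk\log(2WHk/\eta)$ such that $\mathrm{TV}(P_\theta,\tilde P_\theta)\le10\eta$ for all $\theta$.*

*Proof.* Let $\sigma_\theta(u)$ be the gate vector, which records the ReLU units with positive input. Let $g_\theta^\sigma$ be the network with its gates frozen at $\sigma$. It is affine in $u$, and its coefficients are polynomials of degree at most $L$ in $\theta$.

**A net for the gates.** Applying Theorem G.3 layer by layer, as in [30], shows that there are at most $(8eLHN)^{WL}$ gate patterns on $N$ latent points. Consider the pseudometric $\mathbb P(\sigma_\theta(U)\ne\sigma_{\theta'}(U))$. Any $K$ parameters at pairwise distance greater than $\eta$ are distinguished on some $N=\lceil2\log K/\eta\rceil$ points. Hence there is an $\eta$-net whose size $K$ satisfies
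$$\log K\le C\,WL\log(2WH/\eta).$$
Assign to each $\theta$ a net point $\tau=\tau(\theta)$ within distance $\eta$.

**The approximation.** Along any line in the latent space, the gate vector is constant on each of at most $B\doteq(H+1)^L$ intervals. Indeed, each layer splits each existing interval into at most $H+1$ pieces. Put
$$\rho\doteq\eta/(kB),\qquad\zeta\doteq\eta\rho/k^2.$$
Let $Z^\circ$ be $U$ rounded down to $\zeta\mathbb Z^k$. Let $Z\doteq Z^\circ$ if $\|U\|_\infty\le k/\eta$, and $Z\doteq0$ otherwise. Then $\mathbb P(Z\ne Z^\circ)\le\eta$, and the number $M$ of values of $Z$ satisfies $\log M\le CkL\log(2Hk/\eta)$.

Let $\Xi$ be independent of $U$ and uniform on the Euclidean unit ball. Define $\tilde P_\theta$ as the law of $g_\theta^{\sigma}(Z+\rho\Xi)$, where $\sigma=\sigma_\tau(Z)$.

Write $U'\doteq Z^\circ+\rho\Xi$. By A4, shifting $U$ by $x$ changes its law by at most $\|x\|_1$ in total variation. Shifting the uniform law on a ball of radius $\rho$ changes it by at most $k\|x\|_2/\rho$. Comparing both $U$ and $U'$ with $U+\rho\Xi$, we see that their laws are within $k\rho+k^2\zeta/\rho\le2\eta$. In particular,
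$$\mathbb P\big(\sigma_\theta(U')\ne\sigma_\tau(U')\big)\le3\eta.$$

Next, condition on $\Xi$ and move from $Z^\circ$ to $U'$ one coordinate at a time. Given the other coordinates, step $j$ can change $\sigma_\tau$ only if $U_j$ is within $2\rho$ of one of fewer than $B$ points. Hence
$$\mathbb P\big(\sigma_\tau(U')\ne\sigma_\tau(Z^\circ)\big)\le4kB\rho=4\eta.$$
Except with probability $8\eta$, the variable defining $\tilde P_\theta$ therefore equals $g_\theta(U')$. The law of the latter is within $2\eta$ of $P_\theta$.

**The comparisons.** Given $Z=z$, the output is $y_0+D\Xi$, where $y_0$ and the $d\times k$ matrix $D$ are polynomial in $\theta$ for fixed $\tau$. For a point $y$ put $x\doteq y-y_0$. Let $e_r$ and $\bar e_r$ be the sums of the principal $r\times r$ minors of $DD^{\mathsf T}$ and $DD^{\mathsf T}+xx^{\mathsf T}$, with $e_0=\bar e_0=1$.

The matrix $D$ has rank $r$ and contains $x$ in its range if and only if $e_r>0$ and $\bar e_{r+1}=0$. In that case $\bar e_r=e_r(1+\|D^+x\|^2)$, where $D^+$ is the pseudoinverse. If $D$ has rank $r$, then the $\mathcal H^r$-density of $D\Xi$ is a constant, depending on $k$ and $r$, times
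$$e_r^{-1/2}\big(1-\|D^+x\|^2\big)^{(k-r)/2}$$
on the part of the range where $\|D^+x\|<1$. Thus $\tilde P_\theta$ has the form (9), with terms satisfying
$$a_{r,z}(y)^2=\pi_{r,z}\,\frac{(2e_r-\bar e_r)^{k-r}}{e_r^{\,k-r+1}}\quad\text{if } e_r>0,\ \ \bar e_{r+1}=0,\ \ 2e_r>\bar e_r,$$
and vanishing otherwise. The constants $\pi_{r,z}$ do not depend on $\theta$.

For fixed net points $(\tau,\tau')$, a comparison is therefore decided by the signs of at most seven polynomials in $(\theta,\theta')$ of degree at most $12k^2L$. By Theorem G.3, Lemma D.1 applies with $v=2W$ and $G=K^2(672e\,k^2L)^{2W}$. This gives the stated ratio dimension. $\square$

*Proof of Theorem 4.3.* Apply Theorem 4.2 to the class of Lemma D.2, with accuracy $\alpha/2$ and with $\eta$ a sufficiently small constant multiple of $\alpha$. This class does not depend on the data. Return a parameter of the selected distribution and use the triangle inequality. $\square$

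## Appendix E: Proof of Theorem 4.4

We build a mixture with order $W$ components. Each component is shifted by one real weight, which carries order $Lk$ bits.

**Separated shifts.** Let $M\doteq4^v$ with $v\ge13$. Let $\mathcal E$ consist of the $M$ numbers in $\{0,\dots,2M-1\}$ with an even number of binary ones. Let $\phi$ equal $1$ on $\mathcal E$, equal $-1$ on the rest of this range, and vanish elsewhere. Its generating function is $\prod_{i=0}^{2v}(1-\omega^{2^i})$.

On the unit circle $|(1-\omega)(1-\omega^2)|^2\le256/27<10$. So the squared modulus of the product is at most $4\cdot10^v$, which is a weak form of Gelfond's bound [31]. By Parseval's identity, the autocorrelations $A(t)\doteq\sum_z\phi(z)\phi(z+t)$ satisfy
$$\sum_tA(t)^2\le8\cdot10^vM.$$
If $|\mathcal E\cap(\mathcal E+t)|\ge7M/8$, then at least $7M/8$ terms of $A(t)$ equal $1$ and at most $M/4$ equal $-1$. Then $A(t)\ge M/2$, so there are at most $32\cdot2.5^v$ such shifts. Greedy selection gives $\mathcal T\subseteq\{0,\dots,2M-1\}$ with
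$$|\mathcal T|\ge1.6^v/16\ge\max(16,e^{v/4}),$$
such that the sets $\mathcal E+t$, $t\in\mathcal T$, have pairwise intersections smaller than $7M/8$.

**The distributions.** Let $\gamma\doteq40\alpha$ and $\mathbf t\in\mathcal T^J$. To sample from $P_{\mathbf t}$, draw $I$ uniformly from $\{0,\dots,J-1\}$ and output $4MI+X$. With probability $\gamma$, the variable $X$ is uniform on $\mathcal E+t_I$. Otherwise it is uniform on $\{0,\dots,4M-1\}$. The $\chi^2$ divergence of $P_{\mathbf t}$ from the uniform distribution is $3\gamma^2$.

By the Gilbert–Varshamov argument, there are at least $(\sqrt{|\mathcal T|}/2)^J\ge e^{Jv/16}$ vectors $\mathbf t$ which differ pairwise in at least half of their coordinates. Their distributions are at distance at least $\gamma/16=2.5\alpha$. By Fano's inequality, estimating each of them within $1.1\alpha$ with probability $0.6$ requires
$$3n\gamma^2\ge0.6\,Jv/16-\log2.\tag{10}$$

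**The network.** First allow identity and threshold units besides ReLUs. Let $a\doteq\lfloor w/C_2\rfloor$, and let $l$ be the largest power of two not exceeding $L/C_2$, for a large universal $C_2$. Set $J\doteq a^2l$ and $v\doteq kl$.

From a uniform variable, one layer of $q$ units extracts the one-hot code of its first base-$q$ digit and an independent uniform remainder. Using this operation we proceed as follows.

1. From $U_1$ extract two base-$a$ digits $i,j$, a number $r\in\{0,\dots,l-1\}$ made of $\log_2l$ binary digits, and a base-$4$ digit $x$. The triple $(i,j,r)$ encodes $I$.
2. In each of $l$ rounds, extract a base-$4$ digit from each of the $k$ latent coordinates. Accumulate the digits into a uniform $Z\in\{0,\dots,M-1\}$. Maintain the parity $\pi$ of its binary digits, using $2k+1$ thresholds per round.
3. Threshold a final remainder to obtain an independent Bernoulli variable $\xi$ with mean $\gamma$.
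4. For each $r'\in\{0,\dots,l-1\}$, compute $|r-r'|$ in one layer. In the next layer compute the $a$ units
$$\Big(\sum_{i'}t_{i',j',r'}\,\mathbb I(i=i')-2M\,\mathbb I(j\ne j')-2M|r-r'|\Big)_+,$$
indexed by $j'$. The sum of these units over $j'$ and $r'$ is $t_I$.
5. Output $4MI+\big(2Z+\pi+t_I-4M(1-\xi)\big)_++\big(4Z+x-4M\xi\big)_+$.

Since $2Z+\pi$ is uniform on $\mathcal E$, the output has law $P_{\mathbf t}$. The construction has width $O(a+k)$ and depth $O(l)$.

An identity unit is the difference of two ReLUs. The threshold $\mathbb I(z>0)$ equals $(\lambda z)_+-(\lambda z-1)_+$ for all sufficiently large $\lambda$, depending on $z$. Hence $P_{\mathbf t}$ is a total variation limit of laws of ReLU networks with width $w$ and $L$ layers, and an estimator as in the theorem must satisfy (10). Finally, $Jv=a^2l^2k$ is at least a constant multiple of $WLk$, because $W\le Cw^2L$. $\square$

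## Appendix F: Proof of Theorem 5.1

Put $\alpha'\doteq1/(36000\,n_1)$, $m\doteq2000\,n_1$, $\Lambda\doteq5$ and $b\doteq75\,m\,n_2$. The estimator $\mathcal A$ runs the learner of accuracy $\alpha'$ on $75m$ disjoint blocks. It returns an estimate which is within $2\alpha'$ of more than half of the estimates, or the first estimate if there is none.

By Hoeffding's inequality, $\mathrm{TV}(\mathcal A,P^*)\le3\alpha'$ except with probability $e^{-24m}$. Since $h^2\le2\,\mathrm{TV}\le2$,
$$\mathbb E\,e^{12mh^2(\mathcal A,P^*)}\le e^{72m\alpha'}+1=e^4+1\le e^\Lambda.$$
Thus A2 holds with $P=P^*$.

Run Algorithm 1 with privacy parameters $\varepsilon/2$ and $\min(\delta/4,1/100)$. List one fixed distribution, together with the outputs of the learner of accuracy $\alpha$ on all ordered $n_1$-tuples from $\mathcal S$. The list has at most $1+(32m)^{n_1}$ members.

Order $\mathcal G_1$ at random. Except with probability $e^{-m/8}+e^{-320}$, it starts with $1000$ disjoint blocks of size $n_1$, and the learner succeeds on more than $500$ of them. By (2), at most $480$ points of $\mathcal G_1$ are missing from $\mathcal S$, so some successful block is released in full. Hence, with probability at least $0.95$, the list has a member within $\alpha$ of $P^*$. Applying Theorem G.2 to fresh records, with $\beta=0.05$, completes the proof. $\square$

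## Appendix G: Known Results Used in the Proofs

We use post-processing and composition of private mechanisms, as well as the following basic mechanisms [2].

**Theorem G.1.** *Adding Laplace noise of scale $1/\varepsilon$ to a real statistic of sensitivity $1$ is $(\varepsilon,0)$-private. If $\varepsilon<1$, $\|u-u'\|\le\Delta$ and $\sigma>\Delta\sqrt{2\log(1.25/\delta)}/\varepsilon$, then $\mathcal N(u,\sigma^2I)$ and $\mathcal N(u',\sigma^2I)$ satisfy the $(\varepsilon,\delta)$ privacy inequality.*

The next result is the agnostic form [8] of private hypothesis selection [7].

**Theorem G.2.** *For a list of $K$ distributions there is an $(\varepsilon,0)$-private rule with the following property. Given $C\log(K/\beta)\,(\alpha^{-2}+(\alpha\varepsilon)^{-1})$ independent records from any $P^*$, it selects, with probability at least $1-\beta$, a member whose total variation distance from $P^*$ is at most three times the smallest such distance plus $\alpha$.*

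The last result is a consequence of Warren's theorem, see [32].

**Theorem G.3.** *Any $s\ge1$ real polynomials of degree at most $\Delta\ge1$ in $v$ variables have at most $(8e\Delta s)^v$ joint sign patterns in $\{-,0,+\}^s$.*
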